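# A Greedy Proof of the Percolation Bound for Calibrated Nonparametric Scan Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Wang, Neill, and Chen (2022), a lower bound on the expected maximum proportion of significant nodes in a connected subgraph of given size in an Erdős–Rényi graph. The original argument marks an auxiliary set of nodes and quotes the size of its giant component. We instead grow one connected set, taking a significant neighbor whenever there is one, and look at the last step at which there was none. A binomial tail bound then gives the result for all subgraph sizes at once and for every edge probability. The inequality holds up to a factor $1-o(1)$, which the original statement leaves implicit and which we show is necessary.

## 1 Introduction

Nonparametric scan statistics search a graph for a connected set with unusually many small p-values, such as a group of counties with a disease outbreak. Since there are many connected sets, some look unusual by chance. Wang, Neill, and Chen (2022) correct for this by comparing each candidate of size $N$ with $\alpha'(N,\alpha)$, the expected best proportion of significant nodes under the null hypothesis. Their main theoretical result (their Theorem 2) states that, on an Erdős–Rényi graph with $n$ nodes and average degree $k$, with high probability,

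$$
\alpha'(N,\alpha)\ \ge\ \min(1,\alpha Z_N),\qquad\text{where}\quad Z_N=\frac nN\left(1-e^{-kN/n}\right). \tag{1}
$$

The difficult part of their proof is a citation of the giant component theorem, with its exact constant. We prove the bound directly. Our **key contributions** are as follows.

- We derive the bound from one greedy process and a one-line count. No auxiliary marking, fixed-point equation or theorem on random graphs is used, and both terms of the minimum come from the same inequality.
- We cover every edge probability $p=p(n)$ and, simultaneously, every $N$ for which $\alpha'$ is defined.
- We show that (1) has to be read with a factor $1-o(1)$. As a supplement, we remove this factor for fixed degree and linear size when the bound stays below $1$.

## 2 Related Work

We refer to Cadena, Chen, and Vullikanti (2018) for a survey of graph scan statistics and to Krivelevich (2026) for percolation on finite graphs. Two lines of work bear on our proof.

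*Percolation arguments* give the only earlier proof of (1) that we know. Wang, Neill, and Chen (2022) distinguish two cases. If $\alpha Z_N\ge1$, they use the giant component of the significant nodes. Otherwise they mark further nodes until a fraction $1/Z_N$ is marked, and check that $N/n$ solves the fixed-point equation for the marked giant component. The size of that component (Erdős and Rényi 1960) can be obtained by counting trees, by exploration (Karp 1990), or by branching processes (Bollobás and Riordan 2012). The very short proof of Krivelevich and Sudakov (2013) gives linear size, but not the constant needed here.

*Growth processes* supply our ingredients. Chen and Neill (2014) use greedy growth as a search heuristic, and the neighborhood analysis of Wang, Neill, and Chen (2022) starts at a node of high degree and prefers significant neighbors. Our rule is a two-valued form of invasion percolation (Wilkinson and Willemsen 1983); Broutin and Marckert (2016) explore random graphs in a related order. The binomial law for the number of reached nodes is the classical device used by Karp (1990). We use it with a starting set, as Janson et al. (2012) do for bootstrap percolation. Looking back to the last time a queue was empty is standard in queueing theory (Lindley 1952). Our contribution is to combine these ideas so that the significant nodes are counted directly.

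## 3 Limitations of the Printed Bound

Let $\mathbb G$ have a set $\mathcal V$ of $n$ nodes, with each edge present independently with probability $p$, and put $k=(n-1)p$. Fix a significance level $\alpha\in(0,1)$. Under the null hypothesis, the p-values are independent, uniform on $[0,1]$, and independent of $\mathbb G$. A node is *significant* if its p-value is at most $\alpha$. Write $N_\alpha(\mathcal S)$ for the number of significant nodes in $\mathcal S$, and define

$$
\alpha'(N,\alpha)=\frac1N\,\mathbb E\Big[\max_{\mathcal S\text{ connected},\ |\mathcal S|=N}N_\alpha(\mathcal S)\ \Big|\ \mathbb G\Big].
$$

"With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

Any correct reading of (1) needs two qualifications. First, $\mathbb G$ must have a connected set of size $N$, since otherwise $\alpha'$ is undefined.

Second, the inequality can only be asymptotic. With probability $(1-\alpha)^n$ no node is significant, so $\alpha'<1$ on every graph, and (1) fails literally whenever $\alpha Z_N\ge1$. It can also fail when $\alpha Z_N<1$. For $p=1$, $N=\lceil\alpha n\rceil$ and $X\sim\mathrm{Bin}(n,\alpha)$, we have

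$$
N\alpha'=\mathbb E\min(X,N)=\alpha n-\Theta(\sqrt n),\qquad N\alpha Z_N=\alpha n-o(1).
$$

The original argument is asymptotic as well, because the theorem it quotes gives the component size only up to $o(n)$.

## 4 Lower Bound from Greedy Growth

The idea of the proof is as follows. We grow a connected set one node at a time, always preferring a significant neighbor. The first $t$ chosen nodes are adjacent to about $tZ_t$ nodes, of which about $\alpha tZ_t$ are significant. Suppose step $t+1$ is the last of the first $N$ steps to take a non-significant node. Then all those significant nodes have already been taken, and every later step takes another. The total is about

$$
t\cdot\alpha Z_t+(N-t)\cdot1,
$$

which is at least $N\min(1,\alpha Z_N)$ because $Z_t\ge Z_N$. We start from a small star of significant nodes, which keeps the process from dying early and also settles small $N$.

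**Theorem 1.** *Fix $\alpha,\varepsilon\in(0,1)$ and let $p=p(n)$ be arbitrary. With high probability,*

$$
\alpha'(N,\alpha)\ \ge\ (1-\varepsilon)\min\left(1,\ \frac{\alpha n}{N}\left(1-e^{-kN/n}\right)\right)
$$

*for every $N$ such that $\mathbb G$ has a connected set of size $N$, and these sizes include every $N$ with $(1-\varepsilon)Z_N\ge1$.*

*Proof.* See Appendix A. ∎

For fixed $k>1$, the last clause gives a component with at least $\lfloor xn\rfloor$ nodes whenever $0<x<1-e^{-kx}$. Thus the sharp lower bound on the giant component, which the original proof quotes, is a by-product of ours.

The percolation argument is set in the regime of fixed $k$ and linear $N$. There, pruning the greedy set recovers (1) exactly as printed whenever its right side stays below $1$. This supplement is not needed for Theorem 1.

**Proposition 2.** *Fix $k>0$, $\alpha\in(0,1)$ and $x\in(0,1]$ with $\alpha(1-e^{-kx})<x$, and let $N=\lceil xn\rceil$. With high probability, $\alpha'(N,\alpha)\ge\alpha Z_N$ if $\alpha'(N,\alpha)$ is defined.*

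*Proof.* See Appendix B. ∎

## 5 Limitations and Conclusions

Our result is asymptotic, with $\alpha$ fixed, and like the original it concerns only Erdős–Rényi graphs. We do not determine the limit of $\alpha'$.

We also make no use of the separate neighborhood bound of Wang, Neill, and Chen (their Theorem 1), which needs a correction. On a path with three nodes, with $\alpha=1/2$ and $N=2$, it asserts $N\alpha'\ge3/2$, while the true value is $1/2+3/4$. For a connected set of $c$ nodes with $d$ distinct outside neighbors and $c\le N\le c+d$, taking significant neighbors first gives the valid form $N\alpha'\ge c\alpha+\mathbb E\min(\mathrm{Bin}(d,\alpha),N-c)$.

In summary, the percolation bound follows from one greedy process. Its two terms are the rates at which that process collects significant nodes before and after its last non-significant choice.

# Technical Appendix

## A Proof of Theorem 1

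By concavity of $1-e^{-y}$, the sequence $Z_t$ is nonincreasing and at most $k$. We use Chernoff's bound (Janson, Łuczak, and Ruciński 2000, Theorem 2.1): if $X$ is binomial with mean at least $\mu$ and $0<\delta<1$, then $\Pr(X<(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.

Put $\delta=\varepsilon/3$ and $\theta=(1-\delta)^2$. If $\theta Z_N<1$, any connected set of size $N$ chosen without looking at the p-values gives $\alpha'\ge\alpha\ge\theta\alpha Z_N$, which suffices. The sizes with $\theta Z_N\ge1$ form an interval $1\le N\le L$. We may assume it is nonempty, so that $p>1/n$.

**Start.** Fix an integer $\ell\ge1$. Set aside a set $U$ of $\lfloor\delta n\rfloor$ nodes, and let $W=\mathcal V\setminus U$. W.h.p. $U$ contains two disjoint sets of $s=\lfloor\alpha\delta n/3\rfloor$ significant nodes. The nodes of the first have independent $\mathrm{Bin}(s,p)$ degrees into the second. Each degree is at least $\ell$ with probability bounded away from zero, since $\mathrm{Bin}(s,1/n)$ tends to $\mathrm{Poisson}(\alpha\delta/3)$. So w.h.p. $U$ contains a star of significant nodes $v_1,\dots,v_\ell$ with center $v_1$. Condition on the edges and p-values inside $U$, and fix such a star.

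**Growth.** Write $\mathcal S_t=\{v_1,\dots,v_t\}$. Let $B_t$ be the set of nodes of $W$, chosen or not, that have a neighbor in $\mathcal S_t$, and let $A_t$ be the set of significant nodes in $B_t$. For $t\ge\ell$, take $v_{t+1}$ to be the lowest-numbered node of $A_t\setminus\mathcal S_t$ or, if there is none, of $B_t\setminus\mathcal S_t$. Stop if both sets are empty. Every $\mathcal S_t$ is connected.

To reveal the edges, give each $w\in W$ independent $\mathrm{Bernoulli}(p)$ coins $\xi_{w,1},\xi_{w,2},\dots$. At each step $t\ge1$, let $\xi_{w,t}$ decide the edge $v_tw$ for every $w\in W\setminus B_{t-1}$, where $B_0=\emptyset$. Neither end of this pair lies in $\mathcal S_{t-1}$, so it has not been tested before. Deciding all untested pairs independently at the end therefore gives $\mathbb G$ its correct law.

Now $w\in B_t$ exactly when one of its first $t$ coins equals $1$. We use this to define $B_t$ and $A_t$ even after a stop. Thus $|B_t|$ and $|A_t|$ are binomial, with

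$$
\mathbb E|B_t|=|W|\left(1-(1-p)^t\right)\ge(1-\delta)\,tZ_t,\qquad \mathbb E|A_t|=\alpha\,\mathbb E|B_t|.
$$

For $t\le L$ we have $(1-\delta)Z_t\ge1$. By Chernoff's bound, except with probability at most $\eta_\ell=2\sum_{t\ge\ell}e^{-\delta^2\alpha t/2}$,

$$
|B_t|\ge\theta\,tZ_t\quad\text{and}\quad|A_t|\ge\theta\alpha\,tZ_t\qquad\text{for all }\ell\le t\le L. \tag{2}
$$

**Count.** Assume (2). For $\ell\le t\le L$ we have $|B_t|\ge t>|\mathcal S_t\cap W|$, so the process reaches size $L$. Let $N\le L$. We claim that

$$
N_\alpha(\mathcal S_N)\ge N\min(1,\theta\alpha Z_N). \tag{3}
$$

This is clear if all of $\mathcal S_N$ is significant. Otherwise let $v_{t+1}$ be its last non-significant node. Then $t\ge\ell$, and the greedy rule forces $A_t\subseteq\mathcal S_t$. The $N-t$ nodes $v_1,v_{t+2},\dots,v_N$ are also significant, and they lie outside $A_t$. Hence

$$
N_\alpha(\mathcal S_N)\ \ge\ t\cdot\theta\alpha Z_t+(N-t)\ \ge\ N\min(1,\theta\alpha Z_N).
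$$

Finally, let $\Omega$ be the event that, for every $N\le L$, some connected set of size $N$ meets the bound in (3). We have shown that $\Pr(\Omega^c)\le\eta_\ell+o(1)$ for every fixed $\ell$. Since $\eta_\ell\to0$, it follows that $\Pr(\Omega^c)\to0$. By Markov's inequality, w.h.p. $\Pr(\Omega\mid\mathbb G)\ge1-\delta$. Such a graph has connected sets of every size $N\le L$, and for these sizes

$$
\alpha'(N,\alpha)\ge(1-\delta)\,\theta\min(1,\alpha Z_N)\ge(1-\varepsilon)\min(1,\alpha Z_N).
$$

The last clause of the theorem holds because $\theta\ge1-\varepsilon$. ∎

## B Proof of Proposition 2

Put $f(y)=1-e^{-ky}$. If $f(x)\le x$, then $Z_N\le1$ and the bound $\alpha'\ge\alpha$ suffices.

Otherwise let $c=(x-\alpha f(x))/2>0$. Choose $y>x$ with $f(y)>y$ and $y-x<ce^{-k}/2$. Then choose $\delta>0$ so small that, with $\theta=(1-\delta)^2$,

$$
\theta f(y)>y\qquad\text{and}\qquad(1-\delta)\theta f(y)>f(x).
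$$

Run the process of Appendix A up to size $M=\lfloor yn\rfloor\le L$. For large $n$ we have $M\ge N$ and $\alpha Z_M<1$. By (3), except with probability $\eta_\ell+o(1)$, the set $\mathcal S_M$ exists and has at least $\theta\alpha MZ_M$ significant nodes. We now delete $M-N$ non-significant nodes from it.

Every significant node of $\mathcal S_N$ lies in the star or in $A_N$. By Chebyshev's inequality, w.h.p. $|A_N|\le(\alpha f(x)+o(1))n$. In that case $\mathcal S_N$ has at least $cn$ non-significant nodes.

Call $v_t$ *idle* if $\xi_{w,t}=0$ for all $w\in W$. The node $v_t$ is chosen before these coins are tossed. So the successive non-significant choices are idle independently, each with probability $(1-p)^{|W|}\ge e^{-k}-o(1)$. (If there are fewer than $\lceil cn\rceil$ such choices, extend the sequence by independent trials.) W.h.p. at least $ce^{-k}n/2\ge M-N$ of the first $\lceil cn\rceil$ are idle.

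Each chosen node other than $v_1$ is adjacent to an earlier one that is in the star or is not idle. Deleting $M-N$ idle non-significant nodes therefore leaves a connected set of size $N$ with at least $\theta\alpha MZ_M$ significant nodes. Letting $\ell$ grow and applying Markov's inequality as before, we obtain w.h.p.

$$
N\alpha'\ \ge\ (1-\delta)\theta\alpha MZ_M=\big((1-\delta)\theta f(y)+o(1)\big)\alpha n .
$$

For large $n$ this exceeds $\alpha NZ_N=(f(x)+o(1))\alpha n$. ∎
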